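# Deriving the Hausdorff Dimension of the Trainability Boundary from Its Hurst Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments suggest that the boundary between convergent and divergent runs of gradient descent is a fractal. However, the existing evidence consists of box counting and of self-similarity, and neither determines the Hausdorff dimension. In this study, we settle the question for two-layer linear networks of any width trained with small weight decay. We show that the boundary is governed by a rough graph whose Hurst exponent $H$ can be computed from the dynamics. Without weight decay, the boundary in the space of initializations has codimension at least one. With weight decay, its codimension tends to $H\in(0,0.877)$ as the decay tends to zero. In the plane of layerwise learning rates, the boundary has dimension larger than $1.29$ for every nonzero initialization that does not already minimize the unpenalized loss, once the decay is small enough.

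## 1 Introduction

Neural networks are often trained with learning rates close to the point of divergence [1], [2]. For a quadratic loss, this point is given by a simple threshold. For neural networks, Sohl-Dickstein [3] plotted the convergent and divergent runs in the plane of two layerwise learning rates, and found a boundary that remained intricate at every scale he examined. It has remained open whether this boundary is a fractal in the mathematical sense, and what its dimension is.

Earlier studies fall into three classes. The first is empirical, and reports fractal-like boundaries for small networks [3], products of scalars [4] and perturbed quadratics [5]. The second analyzes large steps rigorously [6], [7], [8]. Closest to our work, Liang and Montúfar [8] studied the factorization loss $\frac12(u\cdot v-y)^2$. They determined its convergence region up to a null set and showed that the dynamics on the enclosing ellipsoid is chaotic. With $\ell_2$ regularization, they proved that the boundary is self-similar and estimated its box-counting dimension numerically. The third class comes from dynamical systems, where Weierstrass-type graphs are known to arise as basin boundaries [9] and their box-counting dimension is understood [10].

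These results do not give the Hausdorff dimension of a trainability boundary. A segment is self-similar, and countably many smooth curves can have a non-integer box-counting dimension. Moreover, gradient descent stretches different directions at different rates. For such maps, the Hausdorff dimension can be strictly smaller than the value predicted by counting boxes.

To describe the boundary, we borrow the language of Tan et al. [11]. They describe a set generated by the optimizer through a Hurst exponent, convert the exponent into a Hausdorff dimension, and assemble the pieces by countable stability. Their set is the training trajectory, and their exponent comes from a fractional Brownian model of the gradient noise. Our set is the trainability boundary. Here no model is needed, because chaotic motion along the boundary supplies the noise and determines the exponent.

We obtain the exact limit of the dimension in the space of initializations (Theorem 2) and a corresponding lower bound in the plane of learning rates (Theorem 3). To our knowledge, this is the first proof that a trainability boundary has non-integer Hausdorff dimension. The upper bound adapts the covering argument of Douady and Oesterlé [12]. The lower bound uses Hochman's inverse theorem [13], following its use for self-affine sets [14] and Weierstrass functions [15], together with a multiscale construction in the spirit of [16]. The theorems of [14], [15] require affine maps or a constant vertical rate, so they do not cover our system. We argue instead by comparing two transversal projections.

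Section 2 collects the tools, Section 3 states the main results, and Section 4 works out concrete cases. The longer proofs are in the Appendix.

## 2 Preliminaries

Throughout, $c$ and $C$ denote positive constants that may change between lines.

### 2.1 Hurst Exponent and Fractal Dimension

Fractional Brownian motion with Hurst exponent $H$ oscillates by about $\delta^H$ on intervals of length $\delta$, and its graph has Hausdorff dimension $2-H$. We write $\dim$ for Hausdorff dimension and use the following facts [17].

- It is countably stable and invariant under diffeomorphisms.
- Taking a product with a smooth $k$-dimensional manifold raises it by $k$.
- If a set carries a probability measure that gives mass at most $C\delta^s$ to every set of diameter $\delta$, then its dimension is at least $s$.

### 2.2 Entropy

Let $\mathrm{Ent}$ be Shannon entropy in bits. For a real random variable $V$ with law $\nu$, put $V_k=\lfloor 2^kV\rfloor$ and $\mathrm{Ent}_k(\nu)=\mathrm{Ent}(V_k)$. This quantity changes by $O(1)$ if $V$ is translated, scaled by a factor of modulus in $[1/C,C]$, or perturbed by $O(2^{-k})$.

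A *level-$i$ component* of $\nu$ is obtained by drawing a dyadic interval of length $2^{-i}$ according to $\nu$, conditioning on it, and rescaling it to $[0,1)$.

**Theorem 1** (Hochman [13, Theorem 2.7]). *For every $\zeta>0$ and $m\in\mathbb N$ there is $\delta>0$ such that the following holds for all large $\ell$. If probability measures $\nu,\xi$ on $[0,1]$ satisfy $\mathrm{Ent}_\ell(\nu*\xi)<\mathrm{Ent}_\ell(\nu)+\delta\ell$, then there are disjoint $J_1,J_2\subset\{1,\dots,\ell\}$ with $|J_1\cup J_2|>(1-\zeta)\ell$ such that:*

- *for $i\in J_1$, a level-$i$ component of $\nu$ has $\mathrm{Ent}_m>(1-\zeta)m$ with probability above $1-\zeta$;*
- *for $i\in J_2$, a level-$i$ component of $\xi$ has $\mathrm{Ent}_m<\zeta m$ with probability above $1-\zeta$.*

Let $U(\nu)$ be the probability, averaged over $1\le i\le\ell$, that a level-$i$ component of $\nu$ has $\mathrm{Ent}_m>(1-\zeta)m$. Up to $O(m)$, the entropy $\mathrm{Ent}_\ell(\xi)$ is the sum over $i$ of the expected value of $\mathrm{Ent}_m/m$ for the components of $\xi$. For $\zeta\le1/2$ and large $\ell$, the theorem therefore gives
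$$
\mathrm{Ent}_\ell(\nu*\xi)<\mathrm{Ent}_\ell(\nu)+\delta\ell\quad\Longrightarrow\quad \mathrm{Ent}_\ell(\xi)\le(4\zeta+2U(\nu))\,\ell. \tag{1}
$$

## 3 Methodology

### 3.1 Problem Setup

Consider a linear network with scalar input and output and with weights $u,v\in\mathbb R^d$. On any dataset with a nonzero input, its squared loss equals $\frac12(u\cdot v-y)^2$ up to scaling and an additive constant. We may assume $y\ge0$. With learning rates $\eta_1,\eta_2>0$ and weight decay $\kappa\in[0,1/2]$, the update is
$$
u'=(1-\kappa)u-\eta_1(u\cdot v-y)v,\qquad v'=(1-\kappa)v-\eta_2(u\cdot v-y)u. \tag{2}
$$
This is gradient descent on the loss penalized by $\frac\kappa2(|u|^2/\eta_1+|v|^2/\eta_2)$. For $\eta_1=\eta_2$, it is the regularized problem of [8].

**Definition 1.** Given a parametrized family of runs, let $\mathcal C$, $\mathcal S$ and $\mathcal D$ be the sets of parameters for which the weights respectively converge to a global minimizer of the penalized loss, stay bounded, and tend to infinity. The *trainability boundary* is $\mathcal B=\overline{\mathcal C}\cap\overline{\mathcal D}$. The *stability boundary* is $\mathcal B'=\overline{\mathcal S}\cap\overline{\mathcal D}\supset\mathcal B$.

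We first reduce (2) to the plane. Versions of this reduction, of the invariant curve below, and of the monotone quantity and threefold covering in Appendix A appear in [8]. We derive everything that we use. Put
$$
a=1-\kappa,\quad \eta=\sqrt{\eta_1\eta_2},\quad Y=\eta y/a,\quad \tilde u=\sqrt{\eta_2/a}\,u,\quad \tilde v=\sqrt{\eta_1/a}\,v .
$$
The vectors $(\tilde u\pm\tilde v)/2$ stay on fixed lines through the origin. Their signed lengths $z=(p,q)$ evolve under $f=aF$, where
$$
F(p,q)=\big((1-r)p,\ (1+r)q\big),\qquad r=p^2-q^2-Y.
$$
The penalized loss is a positive multiple of $r^2/2+(\kappa/a)|z|^2$.

Suppose that $Y<2$, and let $x=p/\sqrt{2+Y}+\mathrm i\,q/\sqrt{2-Y}$. Then $r=x^2+\bar x^2+Y(|x|^2-1)$, and in this coordinate $F(x)=x-r\bar x$. Expanding gives
$$
F(x)=-\bar x^3-(|x|^2-1)(x+Y\bar x),\qquad |F(x)|^2-1=g\cdot(|x|^2-1), \tag{3}
$$
where $g=1+Yr+r^2>0$. Thus $F$ preserves the unit circle, and $f$ maps the open unit disc into itself.

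For $\kappa>0$, we magnify a neighborhood of the circle by writing
$$
x=\sqrt{1+\varepsilon\sigma}\;e^{\mathrm i(\theta+\pi/4)},\qquad \varepsilon=1-a^2 .
$$
By (3), the map $f$ becomes $\theta'=-3\theta+O(\varepsilon\sigma)$ and $\sigma'=a^2g\sigma-1$. It is smooth in $(\theta,\sigma,\varepsilon,Y)$ up to $\varepsilon=0$, where it equals
$$
\Phi(\theta,\sigma)=(-3\theta,\ g(\theta)\sigma-1),\qquad g(\theta)=1-2Y\sin2\theta+4\sin^22\theta .
$$
Here $r=-2\sin2\theta$ evolves by $r\mapsto r^3-3r$. We write $\Phi^n(\theta,\sigma)=((-3)^n\theta,\ G_n(\theta)\sigma-E_n(\theta))$, where $G_n(\theta)=\prod_{j<n}g((-3)^j\theta)$.

The formal invariant graph of $\Phi$ is $\sigma=\sum_{n\ge1}1/G_n(\theta)$. Its $n$th term oscillates on the scale $3^{-n}$, which motivates the following definition.

**Definition 2.** The Hurst exponent of the boundary is
$$
H(Y)=-\lim_{n\to\infty}\frac1n\log_3\int_0^{2\pi}\frac{d\theta}{G_n(\theta)},\qquad 0\le Y<2 .
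$$

Section 3.3 shows, independently of the other results, that the limit exists and lies in $(0,0.877)$.

### 3.2 Upper and Lower Bounds

Let $\mathcal B'_{\kappa,Y}$ be the stability boundary of $f$ in the plane of initial points.

**Lemma 1.** *Let $0\le Y_0<2$. Then $\dim\mathcal B'_{0,Y_0}\le1$, and*
$$
\limsup_{(\kappa,Y)\to(0,Y_0)}\dim\mathcal B'_{\kappa,Y}\le2-H(Y_0).
$$

Changing the learning rates changes both the initial point and $Y$. The lower bound therefore allows $Y$ to vary with the initial point.

**Lemma 2.** *Let $0\le Y_0<2$ and $s<2-H(Y_0)$. There are a rectangle $R$ in the coordinates $(\theta,\sigma)$ and a number $\delta_0>0$ with the following property. Let $0<\kappa<\delta_0$, and let $\mathsf Y:R\to[0,2)$ be $\delta_0$-Lipschitz with $|\mathsf Y-Y_0|\le\delta_0$. From each $z\in R$, run $f$ with parameter $\mathsf Y(z)$. This family satisfies $\dim\mathcal B'\ge s$. If $0<Y_0<1$, or if $\mathsf Y\equiv0$, it also satisfies $\dim\mathcal B\ge s$.*

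These two lemmas yield the main results.

**Theorem 2.** *Fix $d\ge1$ and learning rates with $\eta y<1$, and parametrize the runs by the initialization in $\mathbb R^{2d}$. For $\kappa=0$ we have $\dim\mathcal B\le2d-1$, whereas*
$$
\lim_{\kappa\downarrow0}\dim\mathcal B=2d-H(\eta y).
$$
*The same statements hold for $\mathcal B'$ whenever $\eta y<2$.*

*Proof.* Lemma 1 and Lemma 2, the latter with $\mathsf Y\equiv\eta y/a$, prove the planar statement. The planar sets are symmetric in both axes. The map $(u,v)\mapsto(|p|,|q|)$ is continuous and open onto the closed quadrant, so the boundaries in $\mathbb R^{2d}$ are the preimages of the planar ones. Where $pq\ne0$, taking the preimage amounts to taking a product with two $(d-1)$-spheres. The set where $pq=0$ has dimension $d\le2d-1$. ∎

**Remark 1.** For every small $\kappa>0$, the dimension lies strictly between $2d-1$ and $2d$. It is discontinuous at $\kappa=0$, with a jump larger than $0.12$.

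We next fix the initialization $(u_0,v_0)$ and vary the learning rates, as in [3]. At $\kappa=0$, the initial point lies on the unit circle precisely along the curve
$$
\Gamma=\big\{(\eta_1,\eta_2):\ \eta_2|u_0|^2+\eta_1|v_0|^2=4+\eta^2y\,(u_0\cdot v_0-y),\ \ \eta y<2\big\}.
$$
This follows from the identity
$$
S-2-Yr/2=(2-Y^2/2)(|x|^2-1),\qquad S=p^2+q^2. \tag{4}
$$

**Theorem 3.** *Let $u_0\cdot v_0\ne y$, and parametrize the runs by $(\eta_1,\eta_2)$. Take a point of $\Gamma$ with $\eta_2|u_0|^2\ne\eta_1|v_0|^2$, and put $Y_0=\eta y$ at this point. Every neighborhood $O$ of the point satisfies*
$$
\liminf_{\kappa\downarrow0}\dim(\mathcal B'\cap O)\ge2-H(Y_0).
$$
*If $Y_0<1$, the same holds for $\mathcal B$.*

*Proof.* At $\kappa=0$, the initial point has $r=\eta(u_0\cdot v_0-y)$ and $S=(\eta_2|u_0|^2+\eta_1|v_0|^2)/2$. The assumptions imply that $pq\ne0$ and that $(r,S-2-Yr/2)$ are local coordinates for the learning rates. By (4) and the formula $r=-2|x|^2\sin2\theta+Y(|x|^2-1)$, so are $(\theta,|x|^2)$. This persists for small $\kappa$. We may thus label the runs by their initial coordinates $(\theta,\sigma)$, and $Y$ is a smooth function of $(\theta,\varepsilon\sigma,\varepsilon)$.

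Take $R$ and $\delta_0$ from Lemma 2. Let $\Theta$ send the initial point of a run to its $j$th iterate. At $\varepsilon=0$, the function $Y$ depends only on $\theta$. The map $\Theta$ then multiplies $\theta$ by $(-3)^j$ and is increasing and affine in $\sigma$. For large $j$, it has an inverse branch on $R$ whose angles lie within $O(3^{-j})$ of the chosen point.

For this branch, $\mathsf Y=Y\circ\Theta^{-1}$ is within $O(3^{-j})$ of $Y_0$ in the $C^1$ norm. Fix a large $j$. For all small $\kappa>0$, the branch persists and $\mathsf Y$ satisfies the hypotheses of Lemma 2. Pulling back by this diffeomorphism proves the claim. ∎

### 3.3 Estimation

The exponent can be bounded through the operator $\mathcal L\psi(\theta)=\sum\psi(\theta')/g(\theta')$, where the sum runs over the three solutions of $-3\theta'=\theta$ modulo $2\pi$.

**Theorem 4.** *For $0\le Y<2$, the exponent $H(Y)$ exists and is continuous in $Y$. Uniformly in $\theta$ and $n$,*
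$$
c\,3^{(1-H)n}\le\mathcal L^n1(\theta)\le C\,3^{(1-H)n},\qquad G_n(\theta)\ge\frac{2-Y}{2+Y}. \tag{5}
$$
*Moreover, $0.68<H(0)<0.71$, and*
$$
0<H(Y)\le\frac2{\ln3}\operatorname{arccosh}\frac{\sqrt{5+2Y}+\sqrt{5-2Y}}4<0.877. \tag{6}
$$

*Proof.* Since $\ln g$ is Lipschitz, $G_n$ varies by a bounded factor on intervals of length $2\pi3^{-n}$. Hence $\mathcal L^n1$ is comparable to the constant $3^n\int G_n^{-1}$, and this sequence is multiplicative up to a bounded factor. Fekete's lemma gives the limit and the first part of (5). Continuity follows because $\ln g$ depends continuously on $Y$ in the uniform norm.

With $r'=r^3-3r$, we have the identity
$$
(4-Yr)\,g=(4-Yr')+(4-Y^2)r^2 .
$$
Telescoping gives the second part of (5). The identity also gives $\mathcal L\psi<3\psi$ for $\psi=1/(4-Yr)$, and so $H>0$.

Jensen's inequality bounds $H\ln3$ by the mean of $\ln g$. Write $g=|r-(w+1/w)|^2$ with $w\in\mathbb C$ and $|w|>1$. The mean of $\ln g$ is then $2\ln|w|$. Evaluating $\sqrt g$ at $r=\pm2$ gives $\sqrt{5+2Y}+\sqrt{5-2Y}=4\cosh\ln|w|$. The resulting bound is largest at $Y=0$, which proves (6).

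Finally, let $Y=0$. Over the three roots of $r^3-3r=r'$, and for $b>0$,
$$
\sum\frac1{r^2+b}=\frac{3(b+1)(b+3)}{r'^2+b(b+3)^2}.
$$
For $\psi=1/(r^2+16)$, partial fractions give
$$
\frac{\mathcal L\psi}{\psi}=\frac1{15}\Big(24-969\,\frac{r'^2+16}{r'^2+5776}\Big)\in\Big[\frac{117}{85},\frac{27}{19}\Big].
$$
Thus $3^{1-H(0)}$ lies in this interval, which proves the bounds on $H(0)$. ∎

## 4 Case Studies

### 4.1 Effects of the Learning Rates

The following statements concern the entire plane of learning rates.

**Corollary 1.** *Let $(u_0,v_0)\ne0$ and $u_0\cdot v_0\ne y$.*

1. *For all sufficiently small $\kappa>0$, we have $\dim\mathcal B>1.29$.*
2. *If $y=0$, then $\lim_{\kappa\downarrow0}\dim\mathcal B=2-H(0)\in(1.29,1.32)$.*
3. *If $u_0$ and $v_0$ are parallel and $0<u_0\cdot v_0<y$, then $\lim_{\kappa\downarrow0}\dim\mathcal B'=2$.*

*Proof.* For the first claim, suppose by symmetry that $u_0\ne0$. The curve $\Gamma$ contains points with $\eta_1\to0$ and $\eta_2\to4/|u_0|^2$, along which $Y_0\to0$. Theorems 3 and 4 apply.

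For the second claim, $f$ does not depend on the learning rates. Away from the line $\eta_2|u_0|^2=\eta_1|v_0|^2$, the map $(\eta_1,\eta_2)\mapsto(p,q)$ is a local diffeomorphism. Lemma 1 therefore matches the lower bound.

For the third claim, put $b=u_0\cdot v_0=|u_0||v_0|$. For every $\eta<2/y$,
$$
4+\eta^2y(b-y)-2\eta b=(2-\eta y)(2+\eta(y-b))>0 .
$$
Hence $\Gamma$ has a point with this value of $\eta$ and with $\eta_2|u_0|^2\ne\eta_1|v_0|^2$. By (6), $H(Y)\to0$ as $Y\to2$. ∎

### 4.2 Comparison with Existing Estimates

The box-counting estimates of [3] range from roughly $1.2$ to nearly $2$, and the estimate of [8] is about $1.25$. Our values lie in the same range. They are not directly comparable, since those experiments use other networks or a fixed amount of regularization.

## 5 Conclusion

We proved that the trainability boundary of a two-layer linear network with small weight decay is a fractal, and we identified its limiting codimension with a Hurst exponent. In the plane of learning rates with $y>0$, our result for $\mathcal B$ is a lower bound only. The exact dimension at a fixed weight decay and the extension to nonlinear activations remain open.

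## Appendix

### A. Proof of Lemma 1

Let $\Omega=\{|x|\ge1\}$. The set $\mathcal B'$ is forward invariant. It lies in $\Omega$, because the open unit disc lies in $\mathcal S$. Norms below are taken in the coordinates $(p,q)$.

**Step 1: The map on $\Omega$.** The matrix $DF$ is symmetric, with eigenvalues
$$
1-S\pm\sqrt{S^2+3r^2+2Yr}. \tag{7}
$$
By (4), its determinant $1-2S-3r^2-2Yr$ is at most $-3g<0$ on $\Omega$. By (3), $F$ is proper and $F^{-1}(\Omega)=\Omega$. Thus $F:\Omega\to\Omega$ is a covering, and its restriction to the circle shows that the degree is three. For large $S$, one eigenvalue is at least $1/2$ and the other is at most $-S$. In particular, $DF^{-1}$ is bounded on $\Omega$.

Put $N_t(z)=p^2/(t+Y)+q^2/(t-Y)$. For $z\in\Omega$, define $t=t(z)\ge2$ by $N_t(z)=1$. Writing $p=\sqrt{t+Y}\cos\phi$ and $q=\sqrt{t-Y}\sin\phi$ gives $r=t\cos2\phi$, and hence
$$
N_t(F(z))=1+r^2(1-2/t).
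$$
Therefore $t(F(z))\ge t(z)$, strictly if $t>2$ and $r\ne0$. We also have $t(z/a)+Y\le(t(z)+Y)/a^2$, and $t(z)$ is comparable to $|z|^2$. So if $a^n\ge1/2$, every preimage of $z\in\Omega$ under $f^n$ has norm at most $C_1|z|$, where $C_1\ge1$ does not depend on $n$.

**Step 2: The divergent points of $\mathcal B'$ have dimension at most one.** In this step, write $u=p+q$ and $v=p-q$, so that
$$
u'=a\big(u(1-v^2)+Yv\big),\qquad v'=a\big(v(1-u^2)+Yu\big).
$$
If $|u|,|v|>3$, both moduli at least triple. This open region thus lies in $\mathcal D$, and orbits in $\mathcal B'$ satisfy $\min(|u|,|v|)\le3$.

Let $Z_L$ be the set of points of $\mathcal B'$ whose entire orbit satisfies $\max(|u|,|v|)\ge L$, with $L$ large. Consider such a point with $|u|\le3$. We call $u$ its short coordinate and $\ln|v|$ its long coordinate. Since $|u'|\le3$ or $|v'|\le3$, we have $|u-e|\le C/|v|$ for some $e\in\{0,\pm1\}$. Allowing for the sign of $v$ and for exchanging $u$ and $v$, this defines twelve strips.

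On these strips, and on their widenings by a fixed factor, the following estimates hold.

- For $e=0$, the new short coordinate is $u'$. Its derivative in $u$ has modulus at least $cv^2$, and its derivative in $\ln|v|$ is $O(|v|)$.
- For $e=\pm1$, the new short coordinate is $v'$. The corresponding bounds are $c|v|$ and $O(1)$.
- In both cases, the new long coordinate has bounded derivatives.

Suppose that two points of $Z_L$ lie in one strip and differ at least as much in the short coordinate as in the long one. By the mean value theorem, their images have the same property, and the short difference grows by a factor of at least $cL$. Two points that visit the same strips for $k$ steps therefore satisfy
$$
|\Delta u|\le\max\{|\Delta\ln|v||,\ 6(cL)^{-k}\}.
$$
A bounded part of $Z_L$ is consequently covered by $C(12cL)^k$ sets of diameter $C(cL)^{-k}$. Hence $\dim Z_L\le1+\ln12/\ln(cL)$. Every divergent point of $\mathcal B'$ eventually enters $Z_L$, and $f$ is a local diffeomorphism on $\Omega$. Countable stability and $L\to\infty$ prove the claim.

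This also settles the case $\kappa=0$. Along a non-divergent orbit with $|x|>1$, the quantity $t$ increases to a finite limit, so $r\to0$. On $\Omega$ we have $r'=r(r^2+Yr+1-2S)$, and (4) gives $|r'|\ge2|r|$ when $|r|\le1$. The orbit must therefore hit the set $\{r=0\}$. Such points lie on countably many smooth curves.

**Step 3: A sum over preimages.** Fix $s\in(2-H,2)$, where $H=H(Y_0)$. For a matrix $A$ with singular values $\alpha_1\ge\alpha_2$, put
$$
\chi(A)=\alpha_1\alpha_2^{s-1}=|\det A|^{s-1}\|A\|^{2-s}.
$$
This function is submultiplicative. We claim that, for $Y=Y_0$,
$$
\sup_{z\in\Omega}\ \sum_{F^n(z')=z}\chi\big(DF^n(z')^{-1}\big)\longrightarrow0. \tag{8}
$$

First let $z$ lie on the circle. In the coordinates $(\theta,|x|^2)$, the derivative is triangular with diagonal entries $-3$ and $g$. Along an orbit $\theta_0,\dots,\theta_n$, the inverse derivative thus has norm at most $C\sum_{j\le n}3^{-j}/G_{n-j}(\theta_j)$. It follows that
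$$
\chi\le C\sum_{j=0}^n\frac{3^{-j}}{G_j(\theta_0)^{s-1}}\cdot\frac{3^{-(n-j)(s-1)}}{G_{n-j}(\theta_j)} .
$$
We sum over preimages using (5) and the concavity of the power $s-1$. The result is at most $C\sum_j3^{-jH(s-1)}3^{-(n-j)(s-2+H)}$, which tends to zero.

By continuity, there are $n_0$ and $t_0>2$ such that the $n_0$-step sum is at most $1/2$ on $\{t\le t_0\}$. This zone is backward invariant, so the sums decay exponentially there.

By (7), there is $t_1>t_0$ such that $\chi(DF^{-1})\le1/6$ on $\{t>t_1\}$. Sums over backward paths in this zone also decay exponentially.

It remains to treat the compact zone $\{t_0\le t\le t_1\}$. Its points with $r=0$ are fixed by $F$ and satisfy $\chi(DF^{-1})\le3^{1-s}$. Choose $\delta'>0$ such that, on the part of the zone where $|r|\le\delta'$, the map $F$ is injective and $\chi(DF^{-1})\le\rho<1$. Every backward step to a point with $|r|>\delta'$ lowers $t$ by a fixed amount. A path in the zone therefore has at most $J$ such steps, for some constant $J$. The sum over paths of length $n\ge1$ is at most $Cn^J\rho^n$.

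Every backward path visits the three zones in order of decreasing $t$. Summing over the two transition times proves (8).

Now fix $c_0$ with $54c_0\le(2C_1)^{-2}$, and choose $n$ such that the supremum in (8) is at most $c_0$. For $(\kappa,Y)$ near $(0,Y_0)$, the corresponding sum for $f^n$ is at most $2c_0$. For bounded $z$, this follows from continuity. For large $z$, all first preimages are large, and (7) makes the sum uniformly small.

**Step 4: Covering.** Fix such parameters with $\kappa>0$ and $a^n\ge1/2$. Call a disc *admissible* if its center $z$ lies in $\Omega$ and its radius satisfies $\varrho\le c'/|z|$. For small $c'$, the disc lies in $a\Omega$. The $3^n$ inverse branches of $f^n$ are then defined on it, with bounded first derivatives and with second derivatives at most $C_n|z|$.

Each branch maps the disc into a rectangle with half-sides $(\alpha_1+\zeta)\varrho$ and $(\alpha_2+\zeta)\varrho$. Here $\alpha_1,\alpha_2$ are its singular values at $z$, and $\zeta\to0$ uniformly as $c'\to0$. The image is covered by at most $2(\alpha_1+\zeta)/(\alpha_2+\zeta)$ discs of radius $3(\alpha_2+\zeta)\varrho$, centered at points of the image.

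For small $c'$, the sum of the $s$th powers of all new radii is at most
$$
18\sum(\alpha_1+\zeta)(\alpha_2+\zeta)^{s-1}\varrho^s\le54c_0\varrho^s\le(2C_1)^{-2}\varrho^s .
$$
The new radii are at most $\varrho/(2C_1)$, and the new centers have norm at most $2C_1|z|$. So the new discs are admissible.

By iteration, for every bounded $B\subset\Omega$, the set $f^{-nj}(B)$ has a cover whose $s$th powers of radii sum to at most $C4^{-j}$. The points lying in infinitely many of these sets form a set of zero $s$-dimensional Hausdorff measure. As $B$ increases to $\Omega$, these null sets contain every non-divergent point of $\mathcal B'$. Together with Step 2, this gives $\dim\mathcal B'\le s$. ∎

### B. Projections of the Limiting System

Fix $Y=Y_0$ and $\beta\in(0,1/4)$. Logarithms written $\log$ are to base two.

**A finite subsystem.** Let $I=[-1,0]$, let $N$ be even, and put $\gamma=3^{-N}$. For $i\in\mathbb Z$, let $T_i(\theta)=3^N\theta-2\pi i$. The inverse branches of $\Phi^N$ over $I$ are
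$$
\varphi_i(\theta,\sigma)=\big(T_i^{-1}\theta,\ b_i(\theta)\sigma+c_i(\theta)\big),\qquad b_i=\frac1{G_N}\circ T_i^{-1},\quad c_i=\frac{E_N}{G_N}\circ T_i^{-1}.
$$
The intervals $T_i^{-1}I$ are disjoint. For all large $N$, there are a finite set $\mathcal A$ and numbers $\lambda,\Lambda$ such that every $i\in\mathcal A$ satisfies $T_i^{-1}I\subset\operatorname{int}I$, and
$$
4\gamma\le\lambda\le b_i\le\Lambda\le\min\{1/16,(\lambda/2)^{1-\beta}\},\qquad |\mathcal A|\lambda\ge c\,3^{(1-H)N}/N>4. \tag{9}
$$

To see this, note that $g=5+2Y$ on the invariant set $-\pi/4+\pi\mathbb Z$. By (5), on a sufficiently short interval $I'$ around $-\pi/4$, the product $G_N$ exceeds any prescribed constant for all large $N$. The middle half of $I'$ covers the circle after a fixed number of steps. Hence (5) gives $\sum b_i\ge c3^{(1-H)N}$, summed over the $i$ with $T_i^{-1}I\subset I'$.

Each $b_i$ varies by a bounded factor, and the values of $\log b_i$ lie in an interval of length $O(N)$. The pigeonhole principle gives $\mathcal A$ and $\lambda$ with $\Lambda=C_0\lambda$, where $C_0$ depends only on $Y$. The choice of $I'$ makes $\lambda$ as small as (9) requires. Finally, $\lambda/\gamma\ge|\mathcal A|\lambda>4$.

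Choose $M\ge1$ such that all $\varphi_i$ map $R=I\times[-M,M]$ into its interior. Their attractor $K$ is the graph of a continuous function over a Cantor set. For a word $w=i_1\cdots i_j$, write $\varphi_w=\varphi_{i_1}\circ\cdots\circ\varphi_{i_j}$. From now on, constants may depend on this subsystem.

**A class of projections.** We rescale $\theta$ linearly so that $|\partial_\theta(b_i\sigma+c_i)|\le\gamma$ on $R$. Let $\mathcal P$ consist of the $C^2$ functions $\pi$ on $R$ with
$$
\pi_\sigma>0,\qquad|\pi_\theta|\le\pi_\sigma,\qquad\|D^2\pi\|\le C_2\pi_\sigma .
$$
Write $|\pi|=\max\pi_\sigma$ and $\operatorname{sl}\pi=\pi_\theta/\pi_\sigma$. The last condition implies $\pi_\sigma\ge c|\pi|$. The chain rule gives
$$
(\pi\circ\varphi_i)_\sigma=b_i\,\pi_\sigma\circ\varphi_i,\qquad \operatorname{sl}(\pi\circ\varphi_i)=\frac{\gamma(\operatorname{sl}\pi)\circ\varphi_i+b_i'\sigma+c_i'}{b_i}. \tag{10}
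$$
Thus $|\operatorname{sl}(\pi\circ\varphi_i)|\le1/2$. Since $\|D\varphi_i\|\le2b_i$, the ratio of $\|D^2(\pi\circ\varphi_i)\|$ to $(\pi\circ\varphi_i)_\sigma$ is at most $C_2/4+C$. For large $C_2$, the class $\mathcal P$ is therefore invariant under composition with $\varphi_i$. It is also invariant under composition with every map sufficiently $C^2$-close to $\varphi_i$.

**Lemma 3.** *There are words $w,w'$ of equal length and a constant $c>0$ such that, for every $\pi\in\mathcal P$,*
$$
c\le|\operatorname{sl}(\pi\circ\varphi_w)-\operatorname{sl}(\pi\circ\varphi_{w'})|\le1\quad\text{on }R.
$$

*Proof.* Relabel two letters as $1$ and $2$. By (10), as $j\to\infty$, the slope of $\pi\circ\varphi_i^j$ converges to a function $A_i(\theta)\sigma+B_i(\theta)$, uniformly over $\pi\in\mathcal P$. For $\pi=\sigma$ the convergence extends to a complex neighborhood of $I$, so $A_i$ and $B_i$ are analytic.

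It suffices to show that the two limits differ at a point of $K$. They then differ on some $\varphi_v(R)$, and (10) shows that $w=1^jv$ and $w'=2^jv$ work for large $j$.

We return to the unscaled angle and use the following observation. Suppose that $h$ is meromorphic near $I$ and regular at the fixed point of $T_1$. Suppose also that
$$
h\circ T_i=k_1h+k_2\quad\text{on }T_i^{-1}I,\qquad i=1,2,
$$
where $k_1,k_2$ are analytic on $\mathbb R$. The first equation extends $h$ analytically to $\mathbb R$, and both equations then hold everywhere. Hence $h\circ T_1=h\circ T_2$, so $h$ is periodic.

Suppose that $A_1\equiv A_2=A$. By (10), $A\circ T_i=\gamma(A-(\ln G_N)')$, so $A$ is periodic. Averaging this equation shows that $A$ has mean zero. A primitive $\hat A$ is therefore bounded and satisfies $\hat A\circ T_1=\hat A-\ln G_N+\text{const}$. It follows that $\ln G_N$ has the same average along every orbit of $T_1$. This is false, because $G_N=1$ on $2\pi\mathbb Z$ and $G_N=(5+2Y)^N$ on $-\pi/4+\pi\mathbb Z$.

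Thus $A_1\not\equiv A_2$. If the two limits agreed on $K$, then $K$ would lie in the graph of the meromorphic function $h=(B_2-B_1)/(A_1-A_2)$, apart from finitely many points. Since $K$ is a bounded continuous graph over a perfect set, $h$ has no pole on that set. Invariance of $K$ gives $h\circ T_i=G_Nh-E_N$, so $h$ is periodic and bounded. On the invariant set $2\pi\mathbb Z$, however, this equation reads $h\circ T_1=h-N$. This contradicts boundedness. ∎

Let $Z\in K$ be the point coded by independent uniform letters of $\mathcal A$.

**Lemma 4.** *Let $h_n$ be the infimum of $\mathrm{Ent}(\pi(Z)_n)$ over $\pi\in\mathcal P$ with $|\pi|=1$. Then $h_n/n\to1$.*

*Proof.* The range of $\pi$ has bounded length, so $h_n\le n+C$. Suppose that $\alpha=\liminf h_n/n<1$. We let $n\to\infty$ along a subsequence attaining $\alpha$, with two further integers $m$ and $\ell$ held fixed. Constants $C$ do not depend on $n$, $m$ or $\ell$.

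*Step 1: Two projections of low entropy.* Choose $\pi_0$ with entropy at most $h_n+1$. Condition on the first $|w|$ letters, where $w,w'$ are the words of Lemma 3. The conditional entropies are finite in number, each is at least $h_n-C$, and their average is at most $h_n+1$. So each is at most $h_n+C$.

Let $\pi$ and $\pi'$ be $\pi_0\circ\varphi_w$ and $\pi_0\circ\varphi_{w'}$, scaled so that $|\pi|=|\pi'|=1$. Put $X=\theta(Z)$, $V=\pi(Z)$ and $V'=\pi'(Z)$. We add independent uniform shifts in $[0,1]$ to $X$ and $V$, and condition all entropies on these shifts. Write $\langle\cdot\rangle$ for the average over $0\le k<n$. Telescoping gives
$$
\langle\mathrm{Ent}(V_{k+\ell}\mid V_k)\rangle\le\alpha\ell+o(1), \tag{11}
$$
and likewise for $V'$.

Let $w_k$ be the shortest prefix of the code with $|\pi\circ\varphi_{w_k}|\le2^{-k}$. Then $|\pi\circ\varphi_{w_k}|\ge c2^{-k}$. Put $H_0=\log\lambda/\log\gamma<1$. Conditionally on any value of $w_k$,
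$$
\operatorname{diam}V\le C2^{-k},\qquad\operatorname{diam}X\le C2^{-k/H_0},\qquad\mathrm{Ent}(V_{k+j})\ge h_j-C, \tag{12}
$$
where $\operatorname{diam}$ refers to the range of values.

*Step 2: Local independence.* Split the indices $k$ into blocks of length $J=\lceil\sqrt n\rceil$. For a block starting at $k_0$, telescoping and (12) give
$$
\sum_{k=k_0}^{k_0+J-1}\mathrm{Ent}(V_{k+\ell}\mid V_k,w_{k_0})\ge\ell(h_J-\ell-C).
$$
If $k_0\ge n^{3/4}$, then $w_{k_0}$ confines $X$ to an interval of length $o(2^{-k-\ell})$. Because of the random shift, $\mathrm{Ent}(X_{k+\ell}\mid w_{k_0})=o(1)$. The earlier blocks are negligible, and we obtain
$$
\langle\mathrm{Ent}(V_{k+\ell}\mid V_k,X_{k+\ell})\rangle\ge\alpha\ell-o(1). \tag{13}
$$
Let $Q=(X_k,V_k)$. Comparing (11) and (13) shows that $\langle\mathrm{Ent}(V_{k+\ell}\mid Q)\rangle=\alpha\ell+o(1)$. It also shows that the mutual information of $X_{k+\ell}$ and $V_{k+\ell}$ given $Q$ has average $o(1)$.

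*Step 3: The variable $X$ retains entropy.* Let $j=\lfloor n/\log(1/\gamma)\rfloor$. The value $X_n$ determines the first $j$ letters up to $C$ possibilities. Given those letters, $V_n$ has entropy at least $\alpha(n-j\log(1/\lambda))-o(n)$. Since $\alpha\le1$,
$$
\mathrm{Ent}(X_n,V_n)\ge(\alpha+c_*)n-o(n),\qquad c_*=\frac{\log(|\mathcal A|\lambda)}{\log(1/\gamma)}>0 .
$$
Telescoping and subtracting (11) yields
$$
\langle\mathrm{Ent}(X_{k+\ell}\mid Q)\rangle\ge c_*\ell-o(1). \tag{14}
$$

*Step 4: Few components of $V$ are nearly uniform.* Let $\nu_Q$ be the conditional law of $V$ given $Q$, rescaled to $[0,1)$. Its level-$i$ components are obtained by conditioning on $(X_k,V_{k+i})$. Let $e$ be the value of $\mathrm{Ent}_m/m$ for such a component. By (11), with $m$ in place of $\ell$, we have $\langle\mathbb Ee\rangle\le\alpha+o(1)$.

Put $j=\lfloor\sqrt m\rfloor$. By (12) and the random shifts, the pair $(X_k,V_{k+i})$ is constant on the cylinder of $w_{k+i+j}$, except with probability $C2^{-j}$. On each such cylinder, $V_{k+i+m}$ has entropy at least $h_{m-j}-C$. Concavity of entropy gives
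$$
\mathbb E(\alpha-e)_+\le\Big(\alpha-\frac{h_{m-j}-C}m\Big)_++C2^{-j}=:\delta_m,
$$
and $\delta_m\to0$ as $m\to\infty$. Hence $\langle\mathbb E(e-\alpha)_+\rangle\le\delta_m+o(1)$. For $\zeta\le(1-\alpha)/2$, Markov's inequality gives
$$
\langle\mathbb E\,U(\nu_Q)\rangle\le\frac{2\delta_m}{1-\alpha}+o(1). \tag{15}
$$

*Step 5: Contradiction.* The cell of $R$ determined by $Q$ has diameter at most $C2^{-k}$. On it, Taylor's formula gives
$$
V'=\text{const}+b\,(V+\tau X)+O(2^{-2k}).
$$
Here $b\in[c,C]$, and $\tau$ is the difference of the slopes of $\pi'$ and $\pi$ at a point of the cell. By Lemma 3, $c\le|\tau|\le1$. Let $\xi_Q$ be the conditional law of $2^k\tau X$, translated into $[0,1]$.

By Step 2 and Pinsker's inequality, the conditional law of $(X_{k+\ell},V_{k+\ell})$ is, on average, within $o(1)$ in total variation of the product of its marginals. This law has at most $4^\ell$ atoms. Replacing it by the product therefore changes the entropy of any function of the pair by $o(1)$ on average. Consequently,
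$$
\langle\mathbb E\,\mathrm{Ent}_\ell(\nu_Q*\xi_Q)\rangle\le\langle\mathrm{Ent}(V'_{k+\ell}\mid Q)\rangle+C\le\alpha\ell+C .
$$
The last inequality uses (11) for $V'$ and the fact that $V'_k$ takes at most $C$ values given $Q$.

The difference $\mathrm{Ent}_\ell(\nu_Q*\xi_Q)-\mathrm{Ent}_\ell(\nu_Q)$ thus has average at most $C$. By concavity, it is always at least $-C$. It is therefore at least $\delta\ell$ with probability at most $C/(\delta\ell)$, where $\delta$ comes from Theorem 1. Combining (1), (14) and (15), and letting $n\to\infty$, gives
$$
c_*-\frac C\ell\le4\zeta+\frac{4\delta_m}{1-\alpha}+\frac C{\delta\ell}.
$$
This fails if we take $\zeta$ small, then $m$ large, and then $\ell$ large. ∎

**Lemma 5.** *For all large $k$ and every $\pi\in\mathcal P$, there is $W(\pi)\subset\mathcal A^k$ with $|W(\pi)|\ge|\mathcal A|^k/2$ and the following property. Every interval of length $3|\pi|\Lambda^k$ meets $\pi(\varphi_vR)$ for at most a fraction $\Lambda^{(1-\beta)k}$ of the words $v\in W(\pi)$.*

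*Proof.* Normalize $|\pi|=1$, and let $n=\lceil k\log(1/\Lambda)\rceil$. Call a dyadic interval of length $2^{-n}$ *heavy* if it contains $\pi(Z)$ with probability above $2^{-(1-\beta/2)n}$. If the heavy intervals have total mass $m_0$, then
$$
h_n\le1+m_0(1-\beta/2)n+(1-m_0)(n+C).
$$
By Lemma 4, $m_0\to0$ uniformly in $\pi$.

Let $W(\pi)$ consist of the prefixes given which $\pi(Z)$ avoids the heavy intervals with probability at least $1/2$. For large $k$, at least half of the words qualify. Each $\pi(\varphi_vR)$ has diameter at most $C\Lambda^k$. The words of $W(\pi)$ meeting a given interval thus place at least half of their mass in a bounded number of intervals that are not heavy. Their fraction is at most $C\Lambda^{(1-\beta/2)k}\le\Lambda^{(1-\beta)k}$. ∎

### C. Proof of Lemma 2

By (9), we can choose $\beta$ small and then $N$ large so that
$$
s_0:=1-2\beta+\frac{\log(|\mathcal A|\lambda/4)}{\log(2/\gamma)}\ge s .
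$$
Fix $k$ as in Lemma 5. The number $\delta_0$ is chosen last. We use the maximum norm in the rescaled coordinates.

**Step 1: Coding.** For $(\kappa,Y)$ near $(0,Y_0)$, the implicit function theorem continues each $\varphi_i$ to an inverse branch $\psi_i^Y:R\to R$ of $f^N$. These branches depend smoothly on the parameters and have disjoint images. They scale distances by factors between $\gamma/2$ and $1/2$. Composition with them preserves $\mathcal P$ and multiplies $\pi_\sigma$ by at least $\lambda/2$.

Let $\Pi_Y(\omega)$ be the point that they code with an infinite word $\omega$. Uniform contraction makes $\Pi_Y(\omega)$ and all the maps $\psi^Y_w$ uniformly $C$-Lipschitz in $Y$. For small $\delta_0$, the equation $z=\Pi_{\mathsf Y(z)}(\omega)$ has a unique solution $z(\omega)\in R$. With $Y=\mathsf Y(z(\omega))$, every $\omega'$ satisfies
$$
|z(\omega')-\Pi_Y(\omega')|\le C\delta_0|z(\omega')-z(\omega)|. \tag{16}
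$$
Hence $|z(\omega)-z(\omega')|$ is within a factor two of $|\Pi_Y(\omega)-\Pi_Y(\omega')|$. In particular, if the words differ among their first $j$ letters, then
$$
|z(\omega)-z(\omega')|\ge c(\gamma/2)^j, \tag{17}
$$
where we may take $c\le1$.

**Step 2: Every $z(\omega)$ lies on the boundary.** The line $\theta=-\pi/4$ in $R$ belongs to the invariant axis $q=0$. On that axis, $P=p^2$ evolves by $P\mapsto a^2(P-1-Y)^2P$. This map sends $[1+Y,\infty)$ increasingly onto $[0,\infty)$. All orbits of the inverse of this branch converge to $P_*=1+Y+1/a$.

The point $P_*$ has $\sigma=1/(a(1+a)(2+Y))\in(0,1)$, so it lies in the interior of $R$. Therefore every value $P\ge0$ is reached by an orbit starting in $R$. We use three values.

- The value $P=16$ lies in the open divergent region of Appendix A.
- The value $P=0$ lies in the open invariant disc.
- The value $P=\max\{Y-\kappa/a,0\}$ gives a global minimizer. If $0<Y_0<1$, the eigenvalues of $Df$ there are $1-2aP$ and $2a-1$. If $Y=0$, both equal $a$. In these two cases the minimizer is attracting.

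Each of these outcomes persists when $Y$ varies slightly within the range of $\mathsf Y$.

Take a starting point $z_*\in R$ with one of these outcomes for $Y=\mathsf Y(z(\omega))$. Let $z_j$ solve $z_j=\psi^{\mathsf Y(z_j)}_{\omega_1\cdots\omega_j}(z_*)$. Then $|z_j-z(\omega)|\le C2^{-j}$. The run from $z_j$ passes through $z_*$, so it has the same outcome for large $j$. Thus $z(\omega)\in\mathcal B'$, and $z(\omega)\in\mathcal B$ in the two cases stated in the lemma.

**Step 3: A measure on the boundary.** For each finite word $w$, choose an infinite extension $\omega^w$. Put $Y_w=\mathsf Y(z(\omega^w))$ and $\pi_w=\sigma\circ\psi_w^{Y_w}\in\mathcal P$.

The functions $(\sigma\pm\theta)\circ\psi_w^{Y_w}$ belong to $\mathcal P$ and sum to $2\pi_w$. Hence $\psi_w^{Y_w}(R)$ has diameter at most $C|\pi_w|$. We combine this with (16) and the closeness of $\psi_v^{Y_w}$ to $\varphi_v$. For small $\delta_0$, every $v\in\mathcal A^k$ and every $\omega$ beginning with $wv$ then satisfy
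$$
\operatorname{dist}\big(\sigma(z(\omega)),\ \pi_w(\varphi_vR)\big)\le|\pi_w|\Lambda^k. \tag{18}
$$

Generate $\omega$ in blocks of $k$ letters. Given the prefix $w$, choose the next block uniformly from $W(\pi_w)$.

Let $E$ be a set of small diameter $\delta>0$. Let $j_1$ be the largest integer with $c(\gamma/2)^{kj_1}>\delta$, and let $j_2\ge j_1$ be the largest integer with $(\lambda/2)^{kj_2}\ge\delta$. By (17), all words with $z(\omega)\in E$ share their first $j_1$ blocks. These blocks have probability at most $(2|\mathcal A|^{-k})^{j_1}$.

A prefix $w$ with fewer than $j_2$ blocks satisfies $|\pi_w|\Lambda^k\ge\delta$. By (18) and Lemma 5, the next block is compatible with $z(\omega)\in E$ with probability at most $\Lambda^{(1-\beta)k}\le(\lambda/2)^{(1-2\beta)k}$. Therefore
$$
\begin{aligned}
\mathbb P\big(z(\omega)\in E\big)&\le(2|\mathcal A|^{-k})^{j_1}(\lambda/2)^{(1-2\beta)k(j_2-j_1)}\\
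&\le C\delta^{1-2\beta}\Big(\frac4{|\mathcal A|\lambda}\Big)^{kj_1}\le C\delta^{s_0}.
\end{aligned}
$$
By Section 2.1, the points $z(\omega)$ form a set of dimension at least $s_0\ge s$. Step 2 completes the proof. ∎
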